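# A speed limit for rhythms in tree-like networks of stochastic neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network can oscillate much faster than its neurons respond. We determine how much faster, for the stochastic binary neurons of the cortical model of Goltsev, Lopes, Lee and Mendes. Suppose that the response rates are at most $\mu$ and that the wiring is tree-like with branching number $c$. Then every non-constant periodic solution of the rate equations has angular frequency $\omega\le\mu\sqrt{c-1}$, whatever its amplitude and whatever the activation rules. The bound is exact for every $c>1$: threshold networks with hubs have stable rhythms and divergent resonances arbitrarily close to it. Short loops break the limit. With arbitrary wiring and in-degree at most $c$, the highest frequency at a fixed, sufficiently small depth of modulation is of order $\mu c$. Cliques of inhibitory neurons with bounded noise attain this order. The rate equations of the original two-population model allow only $\omega=O(\mu c^{1/4})$.

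## Introduction

Many brain rhythms are faster than the cells that produce them. First-spike latencies in the cortex can be as long as 100 ms (see [3]), while a gamma cycle lasts about 25 ms. Goltsev *et al.* [1] studied rhythms in a solvable network of stochastic neurons [2], whose response rates are inverse latencies. They found a non-equilibrium transition to sustained oscillations, preceded by a diverging resonance. They proposed this resonance as an explanation of the 20–40 Hz band-pass response of hippocampal networks [4]. The bifurcations of the model were analyzed further in [3]. These works leave open which frequencies such neurons can produce when the efficacies, thresholds, noise and wiring are chosen freely.

Frequencies have been calculated for particular models, for example at the onset of oscillations in integrate-and-fire networks [5]. Balanced networks of binary neurons with $c$ inputs track a stimulus about $\sqrt c$ times faster than a single neuron does [6]. Collective frequencies that grow as powers of $c$, including $c^{1/4}$, were found in balanced spiking networks by mean-field analysis and simulation [7]. The classical bound for all periodic orbits is Yorke's [8]: the angular frequency is at most the Lipschitz constant of the vector field. For our rate equations that constant can be of order $\mu c$.

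Here we show that the exact limit for tree-like wiring is $\mu\sqrt{c-1}$. The proof follows the Fisher information that a neuron carries about the phase of the rhythm. Balancing a loss of information against branching is the idea behind the Evans–Schulman bound for noisy circuits [9] and the Kesten–Stigum threshold on trees [10]. The new step is a sharp inequality for the loss caused by a finite response rate, valid for periodic signals of any shape and amplitude. We then construct stable rhythms that approach the limit and show how short loops exceed it. Finally, we show that the model of [1] stays far below it.

## Cortical circuit model and its extensions

A neuron $v$ has a state $s_v\in\{0,1\}$, a finite set $\partial v$ of presynaptic neurons, and a response rate $0<\mu_v\le\mu$. At the times of a Poisson process of rate $\mu_v$, it becomes active with a probability $\psi_v$ and inactive otherwise. The *activation rule* $\psi_v$ is an arbitrary function of the states in $\partial v$. A *threshold neuron*, as in [1], has
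$$\psi_v=\Pr\Big(\sum_{u\in\partial v}J_{uv}s_u+\xi\ge\Omega_v\Big),$$
where $\xi$ is noise. Dale's law requires all efficacies leaving a given neuron to have the same sign.

We consider two kinds of tree-like networks and define the *connectivity* $c$ of each.

**Trees.** The neurons form a rooted tree, and $\partial v$ is the set of children of $v$. If the neurons start independently, the inputs of each neuron remain independent (compare [11]). The activities $m_v=\Pr(s_v=1)$ then obey the rate equations
$$\dot m_v=\mu_v(F_v-m_v).\tag{1}$$
The *drive* $F_v$ is the mean of $\psi_v$ over independent inputs with means $m_u$.

Here $c$ is the branching number [12]. It is the infimum of those $\Lambda>0$ for which $\inf_\Pi\sum_{u\in\Pi}\Lambda^{-|u|}=0$, where $|u|$ is the depth of $u$ and $\Pi$ runs over the finite sets that meet every infinite path from the root. It is at most the largest in-degree.

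**Population networks.** There are finitely many randomly connected populations. A neuron of population $a$ has either exactly $c_{ab}$ inputs from population $b$ (regular wiring), or a Poisson number with mean $c_{ab}$ (Poisson wiring). Its rule $\psi_a$ depends on the numbers $k_b$ of active inputs. In the infinite size limit,
$$\dot\rho_a=\mu_a\big(\Psi_a(\rho)-\rho_a\big),\qquad \Psi_a(\rho)=\mathbb E\,\psi_a(k),\tag{2}$$
where the $k_b$ are independent, and are binomial or Poisson with means $c_{ab}\rho_b$. Here $c$ is the spectral radius of the matrix $C=(c_{ab})$, which is the growth rate of the tree of inputs.

The model of [1] has Poisson wiring, two populations $e,i$ with fractions $g_e,g_i$, and a common rule, so that $\Psi_e=\Psi_i$. It has $c_{ab}=g_bc$, where $c$ is the effective mean degree, denoted $\tilde c$ in [1].

A *rhythm of frequency $\omega$* is a non-constant solution of (1) or (2) with values in $[0,1]$ and least period $T=2\pi/\omega$. We write $\langle\cdot\rangle$ and $\operatorname{Var}$ for the mean and variance over a period. We often use Wirtinger's inequality, $\langle\dot f^2\rangle\ge\omega^2\operatorname{Var}f$.

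## Speed limit and response to periodic stimuli

**Theorem 1.** *Put $\Lambda=1+\omega^2/\mu^2$.*

*(a) If a tree or a population network of connectivity $c$ has a rhythm of frequency $\omega$, then $\Lambda\le c$, that is,*
$$\omega\le\mu\sqrt{c-1}.$$

*(b) Consider a population network of threshold neurons with continuous Gaussian noise of variance $\sigma^2$. Let the mean of the noise in population $a$ be modulated by $A_a\cos\omega t$, with $|A_a|\le A$. If $\Lambda>c$, then every solution of period $2\pi/\omega$ satisfies*
$$\operatorname{Var}\rho_a\le\frac{A^2}{2\sigma^2}\sum_b\big[(\Lambda-C)^{-1}\big]_{ab}.$$

The bound in (b) contains no efficacies or thresholds. Above the limit, therefore, no tuning toward a critical point can make the response diverge.

For a smooth positive $T$-periodic function $m$, put $I[m]=\langle\dot m^2/m\rangle$. Equation (1) reduces the power of a sinusoid by the factor $1+\omega^2/\mu_v^2$. We show that it reduces the nonlinear quantity $I$ by at least the same factor.

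**Lemma.** *If $m$ and $F=m+\dot m/\mu$ are smooth, positive and $T$-periodic, then*
$$I[F]\ge(1+\omega^2/\mu^2)\,I[m].\tag{3}$$

*Proof.* Write $m=e^w$ and $F=mh$, where $h=1+\dot w/\mu>0$. Then $\dot F/F=\dot w+\ddot w/(\mu h)$, and
$$\frac{\dot F^2}{F}=m\dot w^2+\frac1\mu\frac{d}{dt}(m\dot w^2)+\frac{m\ddot w^2}{\mu^2h}.$$
Thus $I[F]=I[m]+X/\mu^2$, with $X=\langle m\ddot w^2/h\rangle$. We must show that $X\ge\omega^2I[m]$.

Let $k=1/\langle1/m\rangle$. Integration by parts gives $I[m]=-\langle(m-k)\ddot w\rangle$. A function of $w$ multiplied by $\dot w$ has zero mean. The Cauchy–Schwarz inequality therefore gives
$$I[m]^2\le X\Big\langle\frac{(m-k)^2h}{m}\Big\rangle=X\Big\langle\frac{(m-k)^2}{m}\Big\rangle=X\big(\langle m\rangle-k\big).$$

It remains to show that $\langle m\rangle-k\le I[m]/\omega^2$. This is an inequality of Exner, Harrell and Loss [13], and we include a short proof. Put $Z=\sqrt m\,e^{i\phi}$, with $\dot\phi=\omega k/(2m)$. The phase $\phi$ advances by $\pi$ in one period, so $Z(t+T)=-Z(t)$. All frequencies of $Z$ are then odd multiples of $\omega/2$, and
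$$\frac{I[m]+\omega^2k}{4}=\langle|\dot Z|^2\rangle\ge\frac{\omega^2}{4}\langle|Z|^2\rangle=\frac{\omega^2}{4}\langle m\rangle.\qquad\square$$

*Proof of Theorem 1.* We start with a tree. Both $m_ve^{\mu t}$ and $(1-m_v)e^{\mu t}$ are nondecreasing. Hence a periodic $m_v$ is identically 0, identically 1, or stays in $(0,1)$. In the first two cases we set $I_v=0$ and regard $v$ as a fixed input. In the third case we set
$$I_v=I[m_v]+I[1-m_v]=\Big\langle\frac{\dot m_v^2}{m_v(1-m_v)}\Big\rangle .$$
The support of the law of the inputs does not change in time, so in this case $F_v$ also stays in $(0,1)$.

Differentiating the law of the inputs gives
$$\dot F_v=\mathbb E[\psi_vS],\qquad S=\sum_{u\in\partial v}\frac{\dot m_u\,(s_u-m_u)}{m_u(1-m_u)}.$$
The terms of $S$ are independent and centered, and $\psi_v$ has variance at most $F_v(1-F_v)$. Therefore
$$\frac{\dot F_v^2}{F_v(1-F_v)}\le\mathbb ES^2=\sum_{u\in\partial v}\frac{\dot m_u^2}{m_u(1-m_u)}.\tag{4}$$
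Average (4) over time, and apply (3) with the rate $\mu_v\le\mu$ to both $m_v$ and $1-m_v$. This yields
$$\Lambda I_v\le\sum_{u\in\partial v}I_u.\tag{5}$$

We also have $I_v\le\mu^2$. Indeed, $F^2\le F$ implies $(F-m)^2\le m(1-m)+(1-2m)(F-m)$. After division by $m(1-m)$, the last term is a time derivative by (1).

Suppose that $\Lambda>c$, and fix $v$. Choose $\Pi$ with $\sum_\Pi\Lambda^{-|u|}<\Lambda^{-|v|}$. All its elements are deeper than $v$. Iterate (5) from $v$, stopping at $\Pi$ or at a neuron without inputs. The iteration is finite by König's lemma, and it gives
$$I_v\le\mu^2\Lambda^{|v|}\sum_{u\in\Pi}\Lambda^{-|u|}.$$
The sum can be made arbitrarily small. Hence every $m_v$ is constant, which proves (a) for trees.

For regular wiring, (5) reads $\Lambda I\le CI$ componentwise. For Poisson wiring, take $I_a=I[\rho_a]$, with $I_a=0$ if $\rho_a\equiv0$. Now
$$S=\sum_b(k_b-c_{ab}\rho_b)\frac{\dot\rho_b}{\rho_b},\qquad \mathbb ES^2=\sum_bc_{ab}\frac{\dot\rho_b^2}{\rho_b}.$$
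Since $\dot\Psi_a^2/\Psi_a\le\mathbb ES^2$, the lemma again gives $\Lambda I\le CI$. If $\Lambda>c$, the matrix $(\Lambda-C)^{-1}=\sum_{j\ge0}C^j/\Lambda^{j+1}$ is nonnegative, so $I=0$. This completes (a).

In (b), the law of the noise also depends on time, through its mean $\bar\xi(t)$. This adds to $S$ the independent term $(\xi-\bar\xi)\dot{\bar\xi}/\sigma^2$. The time average of its variance is at most $A^2\omega^2/(2\sigma^2)$. Every component of $(\Lambda-C)I$ is therefore at most this number. Apply $(\Lambda-C)^{-1}$ and use $\omega^2\operatorname{Var}\rho_a\le\langle\dot\rho_a^2\rangle\le I_a$. $\square$

## Critical points close to the speed limit

**Theorem 2.** *Let $c>1$ and $0<\omega<\mu\sqrt{c-1}$. There is a regular population network of connectivity at most $c$, made of threshold neurons with rate $\mu$ and standard Gaussian noise and obeying Dale's law, whose efficacies and thresholds depend on a parameter $\theta$ as follows.*

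*(a) For $\theta$ slightly below 1, there is a stable steady state whose linear response at frequency $\omega$ diverges as $1/(1-\theta)$.*

*(b) For $\theta$ slightly above 1, there is a stable limit cycle whose frequency tends to $\omega$ as $\theta\downarrow1$.*

A long ring of populations has fast modes, but its slow modes lose stability first. We use instead a chain of relay neurons as a bank of filters, as in [14]. A population of hubs reads the chain and feeds it back, with efficacies chosen so that only the desired mode becomes critical.

*Proof.* Set $\mu=1$ and $\zeta=1+i\omega$, so that $1<|\zeta|^2<c$. Fix $R>|\zeta|$, $\eta\in(0,1)$ and $\kappa$ such that $R^2/\eta^2<\kappa<c$. All asymptotic notation below refers to an integer $n\to\infty$.

**Step 1: the feedback filter.** Let
$$\ell_n(\lambda)=\sum_{k=1}^n\frac{\zeta^k+\bar\zeta^k}{k}\lambda^k .$$
This is a Taylor polynomial of $-\ln[(1-\zeta\lambda)(1-\bar\zeta\lambda)]$. Let $q$ be a Taylor polynomial of $e^{\ell_n}$, of order at least $n$ and so high that $|qe^{-\ell_n}-1|\le1/n$ for $|\lambda|\le1$. Then
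$$P(\lambda):=(1-\zeta\lambda)(1-\bar\zeta\lambda)q(\lambda)=1-\sum_{k=n+1}^La_k\lambda^k$$
for some $L$ and real $a_k$. For large $n$, the polynomial $P$ has four properties.

(i) *Its only zeros in $|\lambda|\le1$ are the simple zeros $1/\zeta$ and $1/\bar\zeta$.* Indeed, $q$ has no zeros there.

(ii) *$|a_k|\le R^k$.* We have $P\to1$ uniformly on $|\lambda|=1/R$, so Cauchy's estimate applies to $P-1$.

(iii) *$\sum_k|a_k||\zeta|^{-k}=O(n^7)$.* On $|\lambda|=(1+1/n)/|\zeta|$ we have $|\ell_n|\le2e(1+\ln n)$, and so $|P|=O(n^{2e})$. Now use Cauchy's estimate and $\sum_{k\ge1}(1+1/n)^{-k}=n$.

(iv) *With $h_n=\sum_{k\le n}1/k$,*
$$\frac{d}{dz}P\Big(\frac1{1+z}\Big)\Big|_{z=i\omega}=\frac{1-\bar\zeta/\zeta}{\zeta}\,q(1/\zeta)=\frac{e^{h_n}}{\zeta}\,(1+o(1)).$$
Here we used $\sum_{k\ge1}(\bar\zeta/\zeta)^k/k=-\ln(1-\bar\zeta/\zeta)$.

**Step 2: the wiring.** Take populations $1,\dots,L$. We use the variables $y=2s-1$ and $x_k=2\rho_k-1$. Put $g=2\Phi-1$, where $\Phi$ is the standard normal distribution function.

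A neuron of population $k\ge2$ is a relay. It has one input $y$, from population $k-1$, and is activated when $Jy+\xi\ge0$, where $g(J)=\eta$.

A neuron of population 1 is a hub. It has $d_k=\lceil\kappa^k\rceil$ inputs from each population $k$ with $n<k\le L$. Let $S_k$ be the sum of their variables $y$, and let $V=\sum_kJ_kS_k$. The hub is activated when $V+\xi\ge0$. Equations (2) become
$$\dot x_1=-x_1+H(x),\qquad \dot x_k=-x_k+\eta x_{k-1}\quad(k\ge2),\tag{6}$$
where $H(x)=\mathbb E_x\,g(V)$ is an odd polynomial.

For large $n$ we have $\sum_kd_kc^{-k}\le1$. The positive vector $\pi_k=c^{-k}$ then satisfies $C\pi\le c\pi$, so the connectivity is at most $c$.

**Step 3: the efficacies.** From now on, expectations are taken at $x=0$. Put $b_k=a_k\eta^{1-k}$. We want
$$\frac{\partial H}{\partial x_k}(0)=\mathbb E[g(V)S_k]=\theta b_k.\tag{7}$$
These equations say that $J$ is a stationary point of
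$$\Gamma(J)=\mathbb E|V+\xi|-\theta\sum_kb_kJ_k.$$
This function is smooth, and its Hessian $\mathbb E[g'(V)S_kS_l]$ is positive definite.

Let $w^2=\mathbb EV^2=\sum_kd_kJ_k^2$ and $\varepsilon^2=\sum_kb_k^2/d_k$. By (ii), $\varepsilon$ is exponentially small in $n$. We have $|\sum_kb_kJ_k|\le\varepsilon w$. Also $\mathbb EV^4\le3w^4$, so $\mathbb E|V+\xi|\ge\mathbb E|V|\ge w/\sqrt3$. Hence $\Gamma\to\infty$ as $w\to\infty$, for large $n$ and $\theta$ near 1. Its unique minimizer solves (7) and depends smoothly on $\theta$.

At $\theta=1$, equation (7) gives $\mathbb E[Vg(V)]\le\varepsilon w$. By the Paley–Zygmund inequality, $|V|\ge w/2$ with probability at least $3/16$. It follows that $g(w/2)\le32\varepsilon/3$, so $w$ is exponentially small too.

**Step 4: the critical point.** The characteristic polynomial of (6) at $x=0$ is
$$(1+z)^L\Big[1-\theta\sum_ka_k(1+z)^{-k}\Big].$$
At $\theta=1$, property (i) shows that $\pm i\omega$ are simple roots. All other roots satisfy $|1+z|<1$ and so have negative real part. By (iv), the root $z(\theta)$ through $i\omega$ has
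$$z'(1)=\zeta e^{-h_n}(1+o(1)).\tag{8}$$
Since $\operatorname{Re}\zeta=1$, this root crosses the imaginary axis from left to right. The steady state is thus stable for $\theta$ slightly below 1.

Modulate the mean noise of the hubs by $A\cos\omega t$. To first order in $A$, the complex amplitude of $x_1$ is
$$\frac{A\,\mathbb Eg'(V)}{\zeta\,\big(1-\theta\sum_ka_k\zeta^{-k}\big)}=\frac{A\,\mathbb Eg'(V)}{\zeta\,(1-\theta)}.$$
This proves (a).

**Step 5: stability of the rhythm.** We use the Hopf theorem in the following form [15]. Suppose that a simple pair of eigenvalues crosses the imaginary axis transversally from the left, and that the other eigenvalues have negative real part. If the first Lyapunov coefficient is negative, a stable limit cycle appears just after the crossing, and its frequency tends to that of the critical pair. For an odd vector field $f$, this coefficient has the sign of $\operatorname{Re}[p^*\!\cdot D^3f(p,p,\bar p)]$. Here $p$ and $p^*$ are the right and left critical eigenvectors, with $p^*\!\cdot p=1$.

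In our case $p_k=\eta^{k-1}\zeta^{-k}$ and $\sum_kb_kp_k=1$. First-order perturbation theory gives $z'(1)=p_1^*$. The coefficient therefore has the sign of
$$\operatorname{Re}\big[z'(1)\,D^3H(p,p,\bar p)\big].\tag{9}$$

Label the individual inputs of a hub by $j$, and let $J_j$ and $p_j$ be the values for the population of $j$. As a function of the individual input means, $H$ is multilinear. The coefficient of the monomial indexed by a set $B$ is
$$\mathbb E\Big[g(V)\prod_{j\in B}y_j\Big]=\Big(\prod_{j\in B}J_j\Big)\,\mathbb E\,g^{(|B|)}(V_B).$$
Here $V_B$ is obtained from $V$ by replacing each $y_j$, $j\in B$, by an independent uniform variable on $[-1,1]$. Since $\mathbb E|V_B|\le w$, the last expectation equals $g^{(|B|)}(0)+O(w)$ for $|B|=1,3$.

The case $|B|=1$ gives $b_k=d_kJ_k\,(g'(0)+O(w))$. Together with $b_kp_k=a_k\zeta^{-k}$ and (iii), this yields
$$M:=\sum_j|J_jp_j|=O(n^7),\qquad \sum_jJ_jp_j=\frac1{g'(0)}+O(wM).$$
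The third derivative is a sum over ordered triples of distinct inputs. Including the triples with a repeated index changes it by $O(Mw^2)$, because $|p_j|\le1$. Consequently
$$D^3H(p,p,\bar p)=\frac{g'''(0)}{g'(0)^3}+O(wn^{21})=-\frac\pi2+o(1).$$
By (8), the quantity (9) is negative for large $n$. This proves (b).

**Step 6: Dale's law.** Split each population into an excitatory and an inhibitory copy with the same input rule. Relays read the excitatory copy, and hubs read the copy that matches the sign of $J_k$. This sign is the sign of $b_k$, so it does not depend on $\theta$. The difference between the activities of two copies decays as $e^{-t}$, and the vector $\pi$ still bounds the connectivity. All conclusions are preserved. $\square$

Hubs are not needed for the order $\sqrt c$. For odd $d$, let $M_d(x)$ be the mean of the majority of $d$ independent signs with mean $x$. Then
$$M_d'(x)=D_d(1-x^2)^{(d-1)/2},\qquad D_d\sim\sqrt{2d/\pi}.$$
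Choose odd $d'\sim\sqrt c$ and odd $d\sim c$, with $d+d'\le c$. Mixtures of majority rules give the regular network
$$\dot x=-x+\epsilon M_{d'}(x)-(1-\epsilon)M_d(y),\qquad \dot y=-y+M_d(x).$$
It has a Hopf point at $\epsilon=2/D_{d'}$, with $\omega^2=(1-\epsilon)D_d^2-1$. For an odd planar field, the first Lyapunov coefficient has the sign of the quadratic part of the divergence, averaged over a linear orbit. Here that part is $-(d'-1)x^2$. Thus in-degree at most $c$ already allows stable rhythms with $\omega\sim\mu\sqrt{2c/\pi}$.

## Networks with short loops

We now allow any wiring on a countable set of neurons, with in-degree at most $c$. The rate equations no longer close, so we consider the stochastic dynamics itself. A *periodic state* is a law of the network that evolves periodically in time. The drive is $F_v(t)=\mathbb E\psi_v$, and (1) still holds with this definition. We call $(\operatorname{Var}F_v)^{1/2}$ the *depth of modulation* of $v$.

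**Theorem 3.** *(a) In a periodic state of frequency $\omega$, every neuron has depth of modulation at most $\exp[1-\omega/(2e\mu c)]$.*

*(b) There is a constant $\delta>0$ with the following property. For every integer $c\ge7$, some network of inhibitory threshold neurons, with rate $\mu$, bounded noise and in-degree at most $c$, has a periodic state with*
$$\omega\ge\mu(c-6)/10$$
*in which every neuron has depth of modulation at least $\delta$.*

Part (a) is a standard estimate on powers of a local generator. Part (b) uses fast mutual inhibition to hold a population count fixed, an idea familiar from tightly balanced networks [16]. Here it gives an exact speed-up: a clique of $2h+1$ neurons acts as one neuron of rate $(h+1)\mu$.

*Proof.* (a) Let $\mathcal L$ be the generator, and let $f$ depend on $j$ neurons. Then $\mathcal Lf$ is a sum of at most $j$ terms. Each is bounded by $2\mu\|f\|_\infty$ and depends on at most $j+c$ neurons. Hence
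$$|F_v^{(k)}|\le\|\mathcal L^k\psi_v\|_\infty\le(2\mu c)^kk!.$$
For $k\ge1$, applying Wirtinger's inequality $k$ times gives $(\operatorname{Var}F_v)^{1/2}\le(2\mu ck/\omega)^k$. Take $k=\lfloor\omega/(2e\mu c)\rfloor$. If this is zero, the claim is trivial.

(b) We first build a slow oscillator. Take the tree with seven inputs per neuron, and divide it into three populations by depth modulo 3. A neuron with $k$ active inputs is activated when
$$\xi-k\ge-3.\tag{10}$$
The noise equals 0 with probability $\theta$, and $\pm4$ with probability $(1-\theta)/2$ each. The rate equations are
$$\dot x_a=\mu\,[-x_a-\theta M_7(x_{a+1})],\qquad M_7'(x)=\tfrac{35}{16}(1-x^2)^3.$$

At $\theta=32/35$ the eigenvalues are $-3\mu$ and $\pm i\sqrt3\,\mu$, and the pair crosses transversally. The entries of the critical eigenvector $p$ can be taken of modulus one, and then $D^3f(p,p,\bar p)=-6\mu(1+i\sqrt3)\,p$. The first Lyapunov coefficient is negative. We fix $\theta$ so that there is a stable limit cycle $\rho^0(t)$ of frequency greater than $1.6\mu$.

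Let $h=\lfloor(c-7)/16\rfloor$, and replace each neuron by a clique of $2h+1$ neurons. A member of a clique receives efficacy $-1$ from all members of the seven input cliques, and $-9$ from the other members of its own clique. Its noise is as above and its threshold is $-3-16h$. Its in-degree is $16h+7\le c$.

Suppose that every clique has $h$ active members ("off") or $h+1$ active members ("on"). Consider a neuron that sees $j$ other active members in its own clique, and $k$ input cliques that are on. It is activated when
$$\xi-k-9(j-h)\ge-3.$$
This always holds if $j<h$, never holds if $j>h$, and is the rule (10) if $j=h$. There are two cases.

- In an off clique, the active members stay active, and the $h+1$ inactive members follow (10).
- In an on clique, the inactive members stay inactive, and the $h+1$ active members follow (10).

Thus every clique remains on or off. The cliques evolve exactly as the neurons of the slow oscillator, with $\mu$ replaced by $(h+1)\mu$. Their activities have the stable limit cycle $\rho^0((h+1)t)$, whose frequency exceeds $1.6(h+1)\mu\ge\mu(c-6)/10$.

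Start the cliques independently with activities $\rho^0(0)$, choosing the active members uniformly. Average the laws at times $0,T,\dots,NT$, and take a weak limit point as $N\to\infty$. The dynamics is Feller, so this limit is a periodic state with the same activities. A neuron of population $a$ has
$$m_v(t)=\frac{h+\rho_a^0((h+1)t)}{2h+1}.$$
By (1),
$$\operatorname{Var}F_v\ge\frac{\langle\dot m_v^2\rangle}{\mu^2}\ge\frac{\langle(\dot\rho_a^0)^2\rangle}{4\mu^2}.$$
The right side is positive and does not depend on $c$. $\square$

## Frequencies in the original cortical model

In the model of [1], both populations receive the same drive. This imposes a much lower limit. Write $c_a=g_ac$ and $\mu=\max(\mu_e,\mu_i)$.

**Proposition.** *For two populations with Poisson wiring $c_{ab}=c_b$ and any common rule $\psi(k_e,k_i)$, every rhythm satisfies*
$$\omega^2\le\beta\,\frac{\mu_e\mu_i\,|\mu_e-\mu_i|}{(\mu_e^2/c_i+\mu_i^2/c_e)^{1/2}},\qquad\beta=\frac{e^{\mu T}-1}{\mu T}.\tag{11}$$
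*In particular $\omega=O(\mu c^{1/4})$. If $\psi$ is nonincreasing in $k_i$, a rhythm also requires $\mu_i<\mu_e$.*

*Proof.* Let $F(t)=\Psi(\rho(t))$. The functions $F,\rho_e,\rho_i$ are positive and have a common mean $\bar\rho$. The orbit is a simple closed curve. Let $\mathcal A>0$ be the area it encloses, and let $\mathcal A_r$ be the area in the coordinates $r_a=\sqrt{\rho_a}$. Averaging $\rho_a(t-t')\le e^{\mu t'}\rho_a(t)$ over $t'\in[0,T]$ gives $\rho_a\ge\bar\rho/\beta$. Hence $\mathcal A_r\le\beta\mathcal A/(4\bar\rho)$.

The variables $(k_a-c_a\rho_a)/\sqrt{c_a\rho_a}$ are orthonormal. Bessel's inequality and $\mathbb E\psi^2\le\Psi$ give
$$\sum_a\frac1{c_a}\Big(\frac{\partial\sqrt\Psi}{\partial r_a}\Big)^2\le1.$$
Put $E_a=\langle\sqrt F\,\dot r_a\rangle$. Green's theorem, applied to the forms $\sqrt\Psi\,dr_a$, yields
$$\Big(\frac{E_e^2}{c_i}+\frac{E_i^2}{c_e}\Big)^{1/2}\le\frac{\mathcal A_r}{T}\le\frac{\beta\mathcal A}{4\bar\rho T}.\tag{12}$$

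We next bound $E_a$ from below. We have $F=r_a^2+2r_a\dot r_a/\mu_a$, and $\sqrt F\le(F+r_a^2)/(2r_a)=r_a+\dot r_a/\mu_a$. Therefore
$$E_a=\Big\langle\frac{2r_a\dot r_a^2}{\mu_a(\sqrt F+r_a)}\Big\rangle\ge\frac1{\mu_a}\Big\langle\frac{\dot r_a^2}{h}\Big\rangle,\qquad h=1+\frac{\dot r_a}{2\mu_ar_a}>0.$$
The time change $d\tilde t=h\,dt$ preserves the period and the mean of every function of $r_a$. In the new time, the last average equals $I[\rho_a]/4$. Still in the new time, let $Q$ be the primitive of $\rho_a-\bar\rho$ with zero mean. Then
$$(\operatorname{Var}\rho_a)^2=\langle Q\dot\rho_a\rangle^2\le\langle Q^2\rho_a\rangle\,I[\rho_a]=\bar\rho\,\langle Q^2\rangle\,I[\rho_a]\le\frac{\bar\rho\operatorname{Var}\rho_a}{\omega^2}\,I[\rho_a].$$
It follows that
$$E_a\ge\frac{\omega^2\operatorname{Var}\rho_a}{4\mu_a\bar\rho}.\tag{13}$$

Finally, the Fourier coefficients of $\rho_a$ are $\mu_aF_n/(\mu_a+in\omega)$. The signed area per unit time is therefore
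$$\langle\rho_e\dot\rho_i\rangle=\mu_e\mu_i(\mu_e-\mu_i)\sum_{n\ne0}\frac{n^2\omega^2|F_n|^2}{(\mu_e^2+n^2\omega^2)(\mu_i^2+n^2\omega^2)}.\tag{14}$$
Thus $\mathcal A/T\le\mu_e\mu_i|\mu_e-\mu_i|\operatorname{Var}\rho_a/\mu_a^2$ for both $a$. Substituting this into (13) and comparing with (12) gives (11). The factor $\beta$ is bounded when $\omega\ge\mu$, so $\omega=O(\mu c^{1/4})$.

If $\partial\Psi/\partial\rho_i\le0$, then $E_e>0$ and Green's theorem force the orbit to run counterclockwise in the $(\rho_e,\rho_i)$ plane. By (14), this means that $\mu_e>\mu_i$. $\square$

For the parameters of [1], $c_i=250$ and $\mu_e=10\ \mathrm{s}^{-1}$. With $\alpha=\mu_i/\mu_e<1$, inequality (11) gives
$$\omega^2/\mu_e^2\le\beta\,\alpha(1-\alpha)\sqrt{250}<3.96\,\beta.$$
If $\omega\ge3.5\mu_e$, then $\beta<2.8$ and this inequality fails. All sustained rhythms of these rate equations are therefore slower than 5.6 Hz, for any noise level, threshold, synaptic strengths and $\alpha$. They occupy only the lowest part of the range 1–100 Hz mentioned in [1].

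## Conclusion

We have found the exact supremum $\mu\sqrt{c-1}$ of the frequencies that the rate equations of tree-like networks of stochastic neurons can sustain. At every lower frequency, some network shows the divergent resonance described in [1]. Above it, the response of threshold population networks to a modulation of their Gaussian noise is bounded independently of the efficacies and thresholds.

The wiring determines how much speed can be gained from a given connectivity. For $c=1000$ and a latency $1/\mu=100$ ms, the model of [1] stays below 5.6 Hz. The supremum for tree-like networks is 50.3 Hz, and networks of inhibitory cliques exceed 158 Hz.

Our results on tree-like networks concern periodic solutions in the infinite size limit. We have not estimated the lifetime of these rhythms in finite networks. If the largest in-degree is bounded in place of the branching number, the best asymptotic constant in front of $\mu\sqrt c$ lies between $\sqrt{2/\pi}$ and 1, and we have not determined it.
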